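# A Short Proof of Convergence to Approximately Equivalent Solutions for the Regularized History Stack Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized history stack observer of Town, Morrison, and Kamalapurkar estimates a quadratic cost functional from the inputs and outputs of an optimally controlled linear system. Their main theorem states that the estimates become approximately equivalent to the true cost if the state observer is stable, the stored data are consistent, uniformly informative, and recorded late enough, and the estimated control penalty has a bounded inverse. This paper derives the theorem from one completion of squares and one exponential decay estimate. The weights are also shown to have a limit, which solves the Riccati equation exactly. If an added probing signal sustains infinitely many data updates, the conclusion is proved provided the discrepancy in the stored data is square integrable. An example shows that this proviso cannot simply be deleted.

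## 1 Introduction

The subject of this paper is the online estimation of the cost functional that an expert minimizes while controlling a known linear system. This is an instance of inverse reinforcement learning (IRL) [1]. Different cost functionals can produce the same feedback matrix [2, 3], so the learner can only expect to find one that is *equivalent* to that of the expert.

Self, Coleman, Bai, and Kamalapurkar [4] introduced a history stack observer for problems whose regressor has full rank. Town, Morrison, and Kamalapurkar [5] removed the rank requirement with a regularized history stack observer (RHSO). They show that the residual of the RHSO tends to zero for fixed data [5, Theorem 7]. Their main result is convergence to approximately equivalent solutions [5, Theorem 10].

The analysis in [5] constructs a compact invariant set and applies the invariance principle. It then bounds the feedback error, inserts that bound into an unspecified remainder in the Bellman error, and recovers the Riccati residual entry by entry. The full-state variant in [6] follows the same route. These are the only earlier proofs known to the author.

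The proof given here rests on the observation that the remainder is exactly a quadratic form in the control residual, which the observer already drives to zero. The feedback error and the Riccati residual can therefore be bounded independently, in one line each. Together with exponential decay of the residual, this proves both theorems in the model of [5], under the hypotheses stated there.

A remark in [5] also permits a probing signal, which can keep the data changing forever. The residual may then jump infinitely often, and a theorem about fixed data does not apply. This case is settled here by a short energy argument, assuming that the discrepancy in the stored data is square integrable. That assumption is weaker than the exponential envelope asserted in [5, Section 3.2].

The tools are classical. The completion of squares is the usual one in linear quadratic control [7]. Exponential decay on the excited subspace is familiar in adaptive control (see, e.g., [8]). The distinction between finitely and infinitely many purges appears in [4, Theorem 2]. The energy argument is a continuous-time form of the Opial, or quasi-Fejér, argument [9, 10]. Beyond elementary linear algebra and analysis, only the standard existence theorem for the linear quadratic regulator is used without proof.

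## 2 Problem Formulation

Consider the system and cost functional

$$
\dot x=Ax+B(u+p),\qquad y=Cx,\qquad J=\int_0^\infty\left(x^\top Qx+u^\top Ru\right)\mathrm dt, \tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $Q\succeq0$, and $R\succ0$. The model of [5] has $p=0$. A known, piecewise continuous probing signal $p$ is included to accommodate [5, Remark 4].

**Assumption 1.** $(A,B)$ is stabilizable, and both $(A,C)$ and $(A,\sqrt Q)$ are detectable.

Under this assumption, the Riccati equation $A^\top S+SA-SBR^{-1}B^\top S+Q=0$ has a symmetric solution $S$ for which $A-BK_{Ep}$ is Hurwitz, where $K_{Ep}:=R^{-1}B^\top S$ [11]. The expert applies $u=-K_{Ep}x$, which is optimal for $p=0$. The learner knows $A$, $B$, and $C$ and measures $u$ and $y$.

Vectors carry the Euclidean norm and matrices the Frobenius norm. Other norms change only the constants.

## 3 Equivalence and the History Stack Observer

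This section restates the construction of [4, 5] in matrix notation.

### 3.1 Equivalent Solutions and Residuals

A weight vector $\hat W$ lists the upper triangular entries of three symmetric matrices $\hat Q$, $\hat S$, and $\hat R$. The entry $\hat R_{11}$ is omitted and is held at a constant $r_1>0$ to fix the scale. Weight vectors are identified with triples $(\hat Q,\hat S,\hat R)$. For invertible $\hat R$, let

$$
\hat M:=A^\top\hat S+\hat SA-\hat SB\hat R^{-1}B^\top\hat S+\hat Q,\qquad \hat K_P:=\hat R^{-1}B^\top\hat S .
$$

**Definition 1** ([5]). A weight vector is an *equivalent solution* if $\hat M=0$ and $\hat K_P=K_{Ep}$.

One equivalent solution is $W^*:=(r_1/R_{11})(Q,S,R)$.

A *history stack* consists of state estimates $\hat x_i=\hat x(t_i)$ and inputs $u_i=u(t_i)$, $i=1,\dots,N$, where $t_1$ is the earliest sampling time. The inverse Bellman error $\delta_i$ and the control residual $2\rho_i$ are defined by

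$$
\delta_i:=2\hat x_i^\top\hat S(A\hat x_i+Bu_i)+\hat x_i^\top\hat Q\hat x_i+u_i^\top\hat Ru_i,\qquad
\rho_i:=\hat Ru_i+B^\top\hat S\hat x_i. \tag{2}
$$

Both are affine in $\hat W$. The regressor $\hat\Sigma$, the vector $\Sigma_u$, and the residual $\Delta$ of [5] are given by

$$
\Delta:=-\operatorname{col}(\delta_1,2\rho_1,\dots,\delta_N,2\rho_N)=\Sigma_u-\hat\Sigma\hat W. \tag{3}
$$

(The statement of [5, Theorem 7] omits the hat on $\hat\Sigma$, but its proof uses (3).)

### 3.2 The Observer

For a constant symmetric matrix $K_4\succ0$, the RHSO is

$$
\dot{\hat x}=A\hat x+B(u+p)+K_3(y-C\hat x),\qquad \dot{\hat W}=K_4\hat\Sigma^\top\Delta. \tag{4}
$$

The stack is zero until its first update, at time $\underline T$. Updates are separated by a minimum waiting time, and each one replaces the stack by samples recorded since the preceding update. Thus $\hat\Sigma$, $\Sigma_u$, and $t_1$ are piecewise constant in time, and $t_1(t)\to\infty$ if there are infinitely many updates. The rule that selects the samples is left arbitrary.

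The *discrepancy* $\eta$ of a stack is defined by

$$
v_i:=u_i+K_{Ep}\hat x_i=-K_{Ep}\tilde x(t_i),\qquad \eta:=\Big(\sum_{i=1}^N\|v_i\|^2\Big)^{1/2},
$$

where $\tilde x:=x-\hat x$ obeys $\dot{\tilde x}=(A-K_3C)\tilde x$. If $A-K_3C$ is Hurwitz, then $\|\tilde x(t)\|\le\kappa e^{-\lambda t}$ for some $\kappa,\lambda>0$. Hence, for $t\ge\underline T$,

$$
\eta(t)\le c\,e^{-\lambda t_1(t)},\qquad c:=\sqrt N\,\kappa\,\|K_{Ep}\|. \tag{5}
$$

The constants $c$ and $\lambda$ do not depend on $p$ or on the choice of samples.

## 4 Convergence of the Regularized History Stack Observer

Let $X$ have columns $\hat x_i$, and let the $i$th column of $Z$ list the upper triangular entries of $\hat x_i\hat x_i^\top$. The data conditions of [5] are as follows.

**Definition 2.** A stack is *consistent* if $\Sigma_u\in\operatorname{Range}(\hat\Sigma)=\operatorname{Null}(\hat\Sigma^\top)^\perp$. For $\epsilon>0$, it is *$\epsilon$-informative* if $XX^\top\succeq\epsilon I$ and $ZZ^\top\succeq\epsilon I$.

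A stack is $\epsilon$-informative for some $\epsilon>0$ exactly when the $\hat x_i$ span $\mathbb R^n$ and the $\hat x_i\hat x_i^\top$ span the symmetric matrices. The next lemma contains all the algebra that is needed.

**Lemma 1.** *If $\hat R$ is invertible, then*

$$
(\hat K_P-K_{Ep})\hat x_i=\hat R^{-1}\rho_i-v_i,\qquad
\hat x_i^\top\hat M\hat x_i=\delta_i-\rho_i^\top\hat R^{-1}\rho_i. \tag{6}
$$

*If, in addition, the stack is $\epsilon$-informative, then*

$$
\sqrt\epsilon\,\|\hat K_P-K_{Ep}\|\le\tfrac12\|\hat R^{-1}\|\|\Delta\|+\eta,\qquad
\sqrt\epsilon\,\|\hat M\|\le\|\Delta\|+\tfrac14\|\hat R^{-1}\|\|\Delta\|^2. \tag{7}
$$

*Proof.* The first identity follows from $\hat R^{-1}\rho_i=u_i+\hat K_P\hat x_i$. The second follows by subtracting

$$
\rho_i^\top\hat R^{-1}\rho_i=u_i^\top\hat Ru_i+2\hat x_i^\top\hat SBu_i+\hat x_i^\top\hat SB\hat R^{-1}B^\top\hat S\hat x_i
$$

from $\delta_i$.

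Let $w$ list the upper triangular entries of $\hat M$ with the off-diagonal ones doubled, so that $\|w\|\ge\|\hat M\|$. The left sides of (6) are the columns of $(\hat K_P-K_{Ep})X$ and the entries of $Z^\top w$. By informativity, these two arrays have norms at least $\sqrt\epsilon\|\hat K_P-K_{Ep}\|$ and $\sqrt\epsilon\|\hat M\|$, respectively. The triangle inequality on the right sides, together with $\sum_i(\delta_i^2+4\|\rho_i\|^2)=\|\Delta\|^2$, gives (7). ∎

The following theorem is [5, Theorem 7], with an exponential rate added.

**Theorem 1.** *For a fixed consistent stack, $\Delta(t)\to0$ exponentially along (4), and $\hat W(t)$ converges. Moreover, if $\hat x_i=x(t_i)$ for all $i$, the $\hat x_i$ span $\mathbb R^n$, and the $\hat x_i\hat x_i^\top$ span the symmetric matrices, then every $\hat W$ with $\Delta=0$ and invertible $\hat R$ is an equivalent solution.*

*Proof.* By consistency, $\Delta(t)\in\operatorname{Range}(\hat\Sigma)$ for all $t$. The map $\hat\Sigma^\top$ is injective on this subspace, so there is $\mu>0$ such that

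$$
\tfrac{\mathrm d}{\mathrm dt}\|\Delta\|^2=-2\Delta^\top\hat\Sigma K_4\hat\Sigma^\top\Delta\le-2\mu\|\Delta\|^2 .
$$

Hence $\Delta$ and $\dot{\hat W}$ decay exponentially, and $\hat W$ converges. The last assertion is (7) with $\Delta=0$ and $\eta=0$. ∎

**Definition 3** ([5]). A weight vector is a *$\varpi$-equivalent solution* if $\|\hat M\|\le\varpi$ and $\|\hat K_P-K_{Ep}\|\le\varpi$.

The main result can now be stated. For $p=0$ it is [5, Theorem 10], with "large enough" made explicit and with a sharper conclusion. The convention $e^{-\infty}=0$ is used.

**Theorem 2.** *Let $\varpi>0$ and let $A-K_3C$ be Hurwitz. Suppose there are constants $\epsilon>0$ and $\underline R<\infty$ such that, for all $t\ge\underline T$, the stack is consistent and $\epsilon$-informative, and $\hat R(t)$ is invertible with $\|\hat R^{-1}(t)\|\le\underline R$. Suppose that $\ell:=\liminf_{t\to\infty}t_1(t)$ is large enough that*

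$$
c\,e^{-\lambda\ell}<\varpi\sqrt\epsilon .
$$

*If $p\not\equiv0$ and the stack is updated infinitely often, suppose also that $\int_{\underline T}^\infty\eta^2\,\mathrm dt<\infty$.*

*Then $\hat W(t)$ converges to a weight vector $\overline W$ at which*

$$
\hat M=0,\qquad \|\hat K_P-K_{Ep}\|\le c\,e^{-\lambda\ell}/\sqrt\epsilon<\varpi. \tag{8}
$$

*In particular, $\overline W$ is a $\varpi$-equivalent solution, and so is $\hat W(t)$ for all large $t$.*

*Proof.* The inequality $\|a\|\le\underline R\|\hat R(t)a\|$ passes to limits. Therefore $\hat R$ is invertible at every limit point of $\hat W(t)$, and $\hat M$ and $\hat K_P$ are continuous there. It thus suffices to prove convergence and (8).

*Finitely many updates.* This is the only possibility if $p=0$. Indeed, in that case $x\to0$ and $\hat x\to0$, so $t_1(t)\to\infty$ would contradict $XX^\top\succeq\epsilon I$.

The last stack has $t_1=\ell$. By Theorem 1, $\hat W(t)$ converges to a point at which $\Delta=0$. At that point, (5) and (7) give (8).

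*Infinitely many updates.* Here $\ell=\infty$, $\eta\to0$, and $\eta\in L^2$. Let $W$ be any equivalent solution, with control penalty $R_W$ and residual $d_W(t):=\Sigma_u(t)-\hat\Sigma(t)W$. At $W$, the identities (6) read $\rho_i=R_Wv_i$ and $\delta_i=v_i^\top R_Wv_i$. Hence $\|d_W\|\le\|R_W\|(2\eta+\eta^2)$, and $d_W\in L^2$ because $\eta\le c$.

Set $V_W:=(\hat W-W)^\top K_4^{-1}(\hat W-W)$. This function is continuous across updates. Between updates, $\hat\Sigma(\hat W-W)=d_W-\Delta$ gives

$$
\dot V_W=2(d_W-\Delta)^\top\Delta=\|d_W\|^2-\|\Delta\|^2-\|\hat\Sigma(\hat W-W)\|^2. \tag{9}
$$

Integrating (9) with $W=W^*$ shows that $\hat W$ is bounded and $\Delta\in L^2$. So there are times $s_j\to\infty$ at which $\Delta(s_j)\to0$ and $\hat W(s_j)$ tends to some $\overline W$. By (7) and continuity, $\overline W$ is an equivalent solution, which is (8).

Equation (9) may now be integrated with $W=\overline W$, giving

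$$
\sup_{t\ge s_j}V_{\overline W}(t)\le V_{\overline W}(s_j)+\int_{s_j}^\infty\|d_{\overline W}\|^2\,\mathrm dt\longrightarrow0\qquad(j\to\infty).
$$

Hence $\hat W(t)\to\overline W$. ∎

**Remark 1.** The condition $\eta\in L^2$ holds whenever consecutive updates are at most a fixed time $h$ apart, since then $t_1(t)\ge t-2h$ in (5) for large $t$. The proof for infinitely many updates uses neither consistency nor boundedness of the data.

**Remark 2.** The selection rule in [5, Section 3.2] accepts a stack only if the condition number of $\hat\Sigma^\top\hat\Sigma$ is below a threshold $\chi$. This excludes rank-deficient stacks, so it was not imposed above. If it is imposed, Theorem 2 holds without the condition $\eta\in L^2$.

To see this, note that the column of $\hat\Sigma$ that multiplies $\hat Q_{11}$ has the same norm as a row of $Z$, which is at least $\sqrt\epsilon$. Hence $\hat\Sigma^\top\hat\Sigma\succeq(\epsilon/\chi)I$, and (9) gives $\dot V_{W^*}\le-\gamma V_{W^*}+\|d_{W^*}\|^2$ for some $\gamma>0$. With infinitely many updates, $d_{W^*}\to0$, and so $\hat W\to W^*$. This is essentially the argument of [4, Theorem 2].

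## 5 An Example with Persistent Probing

The proofs above do not depend on this section. Its purpose is to show that, under probing, the hypotheses listed in [5, Theorem 10] do not suffice for arbitrary update times.

### 5.1 Construction and Result

**Proposition 1.** *There are a system, a bounded probing signal, and a sequence of updates for which all hypotheses of Theorem 2 except $\eta\in L^2$ hold with $\ell=\infty$, but $\limsup_{t\to\infty}\|\hat M(t)\|>0$.*

*Proof.* Take $n=m=2$, $N=8$, $A=0$, $B=C=Q=R=K_3=I$, $K_4=I$, $r_1=1$, and $\tilde x(0)=e_1$, where $e_1,e_2$ are the coordinate vectors. Then $K_{Ep}=I$, $\tilde x(t)=e^{-t}e_1$, and $\dot{\hat x}=-\hat x+p$. All $O(\cdot)$ constants below are absolute.

*The stacks.* For small $\beta>0$, let stack $\beta$ contain $\hat x_i=(1,9-i)^\top$, sampled at the times defined by $e^{-t_i}=\beta^2+(9-i)\beta$. Then

$$
u_i=-K_\beta\hat x_i,\qquad K_\beta:=\begin{bmatrix}1+\beta^2&\beta\\0&1\end{bmatrix}.
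$$

The matrices $X$ and $Z$ have full row rank and do not depend on $\beta$. The regressor $\hat\Sigma_\beta$ and the vector $\Sigma_u$ are polynomial in $\beta$, so they are also defined at $\beta=0$.

By (2), $\Delta=0$ exactly when $\hat S=\hat RK_\beta$ and $\hat Q=K_\beta^\top\hat RK_\beta$. For $\beta>0$, the matrix $\hat RK_\beta$ is symmetric exactly when $\hat R_{12}=1/\beta$. Let $D$ be the direction in weight space whose three matrices all equal $e_2e_2^\top$, and define $E$ likewise from $e_1e_2^\top+e_2e_1^\top$. Every stack is then consistent, and

$$
\operatorname{Null}(\hat\Sigma_0)=\operatorname{Span}\{D,E\},\qquad \operatorname{Null}(\hat\Sigma_\beta)=\operatorname{Span}\{D\}\quad(\beta>0).
$$

For $\beta>0$, the unique zero of $\Delta$ orthogonal to $D$ has $\hat R_{22}=-1-\beta^2/3$. Written as a triple $(\hat Q,\hat S,\hat R)$, it is

$$
W_\beta=\beta^{-1}E+W^\circ+O(\beta),\qquad W^\circ:=\big(I,\operatorname{diag}(1,0),\operatorname{diag}(1,-1)\big).
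$$

The update law preserves orthogonality to $D$. By Theorem 1, stack $\beta$ therefore drives every weight vector orthogonal to $D$ to $W_\beta$.

*The updates.* Start at $T_0=0$ with $\hat W(0)=W_{\beta_0}$, where $\beta_0$ is small. Given $T_k$ and $\beta_k$, wait at least one time unit, and long enough that $\|\hat W-W_{\beta_k}\|\le\beta_k$ holds until the next update. Choose $0<\beta_{k+1}\le\beta_k^2$ so small that all its sampling times come later still. Install stack $\beta_{k+1}$ at its last sampling time, called $T_{k+1}$.

All sampling times are at least $\ln(9/8)$ apart. A bounded $p$ can therefore make $\hat x$ interpolate the samples linearly. Clearly $\ell=\infty$.

*The bound on $\hat R^{-1}$.* Write $\beta=\beta_{k+1}$ and $T=T_{k+1}$. By construction, and because $\hat\Sigma_0E=0$,

$$
\hat W(T)=\beta_k^{-1}E+W^\circ+O(\beta_k),\qquad \beta_k^{-1}\hat\Sigma_\beta E=O(\beta_k). \tag{10}
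$$

Thus $\Delta(T)=O(1)$. Since $\hat\Sigma_0$ has rank six, six of the seven eigenvalues of $G:=\hat\Sigma_\beta^\top\hat\Sigma_\beta$ on $D^\perp$ are bounded away from zero. Write $\hat W(T)-W_\beta=a+b$, with $b$ in the span of the corresponding six eigenvectors and $a$ along the seventh. Then $b^\top Gb\le\|\Delta(T)\|^2$, so $b=O(1)$. Until the next update, for some $\theta=\theta(s)\in[0,1]$,

$$
\hat W(T+s)=W_\beta+\theta a+e^{-Gs}b=(1-\theta)W_\beta+\theta\hat W(T)+O(1)=rE+O(1),
$$

where $r=r(s)\ge1/\beta_k$. If $\beta_0$ is small enough, $\hat R$ is therefore invertible throughout this interval, with $\|\hat R^{-1}\|=O(\beta_k)$. All the required hypotheses now hold.

*The Riccati residual.* Put $F:=\hat S-\hat R$ and $L:=\hat Q-2\hat S+\hat R$. Adding a multiple of $E$ to $\hat W$ changes neither matrix. On the same interval, then, $F=O(1)$ and

$$
\hat M=L-F\hat R^{-1}F=L+O(\beta_k).
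$$

Let $Y(s)$ solve the update law for stack $0$ with $Y(0)=W^\circ$. By (10) and continuous dependence for linear differential equations, $\hat W(T_{k+1}+s)-\beta_k^{-1}E\to Y(s)$ for each $s\in[0,1]$. Hence $\hat M(T_{k+1}+s)\to L(Y(s))$.

The curve $Y$ is the gradient descent flow of $\frac12\sum_i(\hat x_i^\top L\hat x_i)^2+2\sum_i\|F\hat x_i\|^2$. At $W^\circ$, $L=0$ and $F=e_2e_2^\top$, so initially

$$
\dot{\hat Q}_{22}=0,\qquad \dot{\hat R}_{22}=-\dot{\hat S}_{22}=4\sum_{j=1}^8j^2>0 .
$$

Thus $\dot L_{22}>0$ at $s=0$, and $L(Y(s))\ne0$ for some $s\in(0,1]$. ∎

### 5.2 Discussion

In the example, each stack is kept long enough for its small error to move the weights a great distance. The next update then causes a transient whose size does not tend to zero. Square integrability of $\eta$ prevents this drift through (9). The update times were chosen by hand, so the example makes no claim about the implementation simulated in [5].

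The gain $K_4$ has been taken constant, as in the analysis of [5]. The proof for finitely many updates involves only the last stack, so it also covers the stack-dependent gain used in the simulations of [5]. No claim is made for that gain under infinitely many updates.

## 6 Conclusion

The convergence theorems of [5] follow from the two identities in (6) and from exponential decay of the residual on the range of the regressor. No invariant sets, remainder estimates, or entrywise reconstructions are needed. Under the hypotheses of Theorem 2, the weights converge, the limit solves the Riccati equation exactly, and its feedback error is at most $ce^{-\lambda\ell}/\sqrt\epsilon$. When probing sustains infinitely many updates with square-integrable discrepancy, the limit is an exactly equivalent solution.

## References

[1] A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. *Proc. Int. Conf. Mach. Learn.*, 663–670, 2000.

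[2] A. Jameson and E. Kreindler. Inverse problem of linear optimal control. *SIAM J. Control* 11, 1–19, 1973.

[3] F. Jean and S. Maslovskaya. Inverse optimal control problem: the linear-quadratic case. *Proc. IEEE Conf. Decis. Control*, 2018.

[4] R. Self, K. Coleman, H. Bai, and R. Kamalapurkar. Online observer-based inverse reinforcement learning. arXiv:2011.02057.

[5] J. Town, Z. Morrison, and R. Kamalapurkar. Nonuniqueness and convergence to equivalent solutions in observer-based inverse reinforcement learning. arXiv:2210.16299.

[6] J. Town, Z. Morrison, and R. Kamalapurkar. Pilot performance modeling via observer-based inverse reinforcement learning. arXiv:2307.13150.

[7] J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Autom. Control* 16, 621–634, 1971.

[8] J. Shen, W. Wang, C. Wen, and J. Lü. Composite learning adaptive control without excitation condition. arXiv:2408.01731.

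[9] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* 73, 591–597, 1967.

[10] P. L. Combettes. Quasi-Fejérian analysis of some optimization algorithms. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, 115–152. Elsevier, 2001.

[11] J. P. Hespanha. *Linear Systems Theory*. Princeton University Press, 2009.
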